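# How Many Neighbors Does a Graph Laplacian Need?

Claude

*Autonomous unpublished manuscript*

## Dimension-Free Spectral Convergence from Vertex Sampling

**Abstract.** Spectral clustering and Laplacian eigenmaps join each of $n$ data points to its $k$ nearest neighbors and compute the bottom of the spectrum of the resulting graph. For data on a $d$-dimensional manifold, this spectrum approximates that of a weighted Laplace–Beltrami operator. A common rule of thumb takes $k$ of order $\log n$. For graphs this sparse, however, the existing theory guarantees relative error $\varepsilon$ only when $k\gtrsim\varepsilon^{-d}\log n$.

We prove that $k=C\varepsilon^{-2}\log n$ neighbors suffice, where $C$ is an absolute constant, once neighborhoods are small compared with the scales of the manifold and the density. The guarantee holds for all low eigenvalues at once, for symmetric and mutual nearest neighbor graphs, and for graphs of fixed or varying radius. For nearest neighbor graphs, the exponent $2$ is optimal.

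The main tool is a sampling theorem for kernels on arbitrary probability spaces. Under a local effective resistance condition, sampling vertices preserves small Laplacian eigenvalues multiplicatively, however small they are.

## 1 Introduction

Many learning algorithms begin by replacing a point cloud with a neighborhood graph. The number of neighbors $k$ determines the cost of every later step, so one would like it to be small. The usual advice is to take $k$ of order $\log n$, based on results about connectivity [vL07].

Connectivity says only that the second Laplacian eigenvalue is positive. Spectral methods need the low eigenvalues and eigenvectors to be close to their continuum counterparts. The known proofs of this for sparse graphs on manifolds match the sample to cells much smaller than a neighborhood [BIK14, GGHS20, CG22]. Accuracy $\varepsilon$ requires cells whose diameter is $\varepsilon$ times the neighborhood radius. Every neighborhood must then contain $\varepsilon^{-d}$ cells, each holding a sample point. For $d=10$ and $\varepsilon=0.1$, this is ten billion neighbors.

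This leaves open whether the degree of the graph really suffers from a curse of dimensionality.

**Our Contribution:** We show that it does not. The relative error caused by sampling is at most $C\sqrt{\log n/k}$, where $C$ is independent of the dimension, the manifold, the density and the index of the eigenvalue. An error of order $1/\sqrt k$ occurs already on the circle.

Our result concerns the degree. The sample size must still be exponential in $d$ for neighborhoods to be small, and the resulting bias appears explicitly in our bounds.

### 1.1 Road Map

The rest of Section 1 gives definitions, results and earlier work. Section 2 proves the lower bound, and Section 3 explains the method behind the upper bound. Section 4 lists open questions. Appendix A derives the geometric theorems from the sampling theorem and two lemmas. Appendix B proves those lemmas, and Appendix C proves the sampling theorem.

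### 1.2 Definitions

Throughout, $c$ and $C$ are positive **absolute** constants that may change from line to line. We write $a=(1\pm t)b$ for $|a-b|\le tb$. The points $X_1,\dots,X_n$ are independent with law $\mu$, and $\delta\in(0,1/2)$.

The $j$-th **eigenvalue** of a pair of quadratic forms $(\mathcal E,\mathcal N)$ is the infimum, over $j$-dimensional subspaces, of the maximum of $\mathcal E/\mathcal N$.

**Definition 1.1.** For a graph $G$ with symmetric weights $A_{ij}$ and no loops, let
$$\mathcal E_G(u)=\frac{1}{2n(n-1)}\sum_{i,j}A_{ij}(u_i-u_j)^2,\qquad \mathcal N_G(u)=\frac1{n(n-1)}\sum_{i,j}A_{ij}u_i^2 .$$
The eigenvalues $\lambda_j(G)$ of this pair are those of the normalized Laplacian.

In the geometric results, $M$ is a smooth, compact, connected $d$-dimensional submanifold of a Euclidean space, without boundary and with reach $\tau$. The measure $\mu$ has a positive Lipschitz density $\rho$ on $M$. We write $v_d$ for the volume of the unit ball in $\mathbb R^d$.

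**Definition 1.2.** A **radius function** is a Lipschitz map $R:M\to(0,\infty)$. Its **neighborhood mass** and **distortion** are
$$\kappa=v_d\,\rho R^d,\qquad \eta=\operatorname*{ess\,sup}_M\Big(R\,|\nabla\log\rho|+d\,|\nabla R|+\frac{dR^2}{\tau^2}\Big).$$
Its **continuum eigenvalues** $\Lambda_j$ are those of the following pair on $H^1(M)$:
$$\mathcal E_0(f)=\frac1{2(d+2)}\int\kappa R^2|\nabla f|^2\,d\mu,\qquad \mathcal N_0(f)=\int\kappa f^2\,d\mu .$$
Its **radius graph** joins $X_i$ and $X_j$ when $|X_i-X_j|\le\min(R(X_i),R(X_j))$.

**Definition 1.3.** Let $r_i$ be the Euclidean distance from $X_i$ to its $k$-th nearest other sample point. A **$k$-NN graph** is any graph whose weights satisfy, for $i\ne j$,
$$\mathbf 1\{|X_i-X_j|\le\min(r_i,r_j)\}\le A_{ij}\le\mathbf 1\{|X_i-X_j|\le\max(r_i,r_j)\}.$$
The two extremes are the **mutual** and **symmetric** graphs. The associated radius function is $R_k=(k/(nv_d\rho))^{1/d}$.

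For $R=R_k$ we have $\kappa\equiv k/n$. The $\Lambda_j$ are then the eigenvalues of $-\rho^{-1}\operatorname{div}(\rho^{1-2/d}\nabla)$, multiplied by $(k/(nv_d))^{2/d}/(2d+4)$.

**Definition 1.4.** Let $(\Omega,\mu)$ be a standard nonatomic probability space. A **kernel** is a symmetric measurable map $W:\Omega^2\to[0,1]$. Write $x\sim y$ if $W(x,y)>0$, and set
$$q(x)=\int W(x,y)\,d\mu(y),\qquad Pw(x)=\frac1{q(x)}\int W(x,y)w(y)\,d\mu(y).$$
Let $\lambda_j(W)$ be the eigenvalues of
$$\mathcal E(w)=\frac12\iint W(x,y)(w(x)-w(y))^2\,d\mu\,d\mu,\qquad \mathcal N(w)=\int q\,w^2\,d\mu .$$
For $p>0$, the kernel is **$p$-regular** if:

- (R1) $q(x)\ge p$ for all $x$;
- (R2) $q(x)\le2q(y)$ whenever $x\sim y$;
- (R3) $q(x)\,(Pw(x)-Pw(y))^2\le\mathcal E(w)/p$ whenever $x\sim y$ and $w\in L^2(\mu)$.

Condition (R3) bounds the effective resistance between the neighborhoods of two adjacent points. It places no lower bound on the spectral gap.

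### 1.3 Main Theorems: Nearest Neighbor Spectra and Vertex Sampling

**Theorem 1.5 (Nearest Neighbor Graphs).** *Let $R=R_k$ and $\varepsilon=\sqrt{\log(n/\delta)/k}$, and suppose $\varepsilon+\eta\le c$. With probability at least $1-\delta$, every $k$-NN graph $G$ satisfies*
$$\lambda_j(G)=\Big(1\pm C\big(\varepsilon+\eta+\sqrt{\Lambda_j}\big)\Big)\Lambda_j\qquad\text{for all } j\le n\text{ with }\Lambda_j\le c .$$

The terms $\eta$ and $\sqrt{\Lambda_j}$ are deterministic biases. For fixed $M$, $\rho$ and $j$, both are $O((k/n)^{1/d})$.

**Theorem 1.6 (Radius Graphs).** *The statement of Theorem 1.5 also holds for the radius graph of any radius function $R$, with $k:=n\min\kappa$.*

The power of $k$ in Theorem 1.5 cannot be improved.

**Theorem 1.7 (Lower Bound).** *Let $\mu$ be uniform on the unit circle, and let $k/\log n\to\infty$ and $k/n\to0$. With probability tending to one, the mutual $k$-NN graph satisfies*
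$$\lambda_2(G)\le\big(1-0.7/\sqrt k\big)\Lambda_2 .$$

In this example the bias terms are $o(k^{-1/2})$ when $k=o(n^{2/3})$. Some logarithmic requirement on $k$ is also necessary, since planar $k$-NN graphs with $k\le0.3\log n$ are disconnected with high probability [BBSW05].

Theorems 1.5 and 1.6 rest on the following result, which involves no geometry.

**Theorem 1.8 (Vertex Sampling).** *Let $W$ be $p$-regular, and let $G$ have weights $A_{ij}=W(X_i,X_j)$ for $i\ne j$. Suppose $\varepsilon:=\sqrt{\log(n/\delta)/(np)}\le c$. With probability at least $1-\delta$,*
$$\min\big(\lambda_j(G),\tfrac12\big)=(1\pm C\varepsilon)\min\big(\lambda_j(W),\tfrac12\big)\qquad\text{for all }j\le n.$$

#### 1.3.1 Consequences for Spectral Embedding

**Corollary 1.9 (Rate in $n$).** *Fix $M$, $\rho$ and $j\ge2$, and take $k\asymp n^{2/(d+2)}(\log n)^{d/(d+2)}$. For large $n$, with probability at least $1-1/n$, every $k$-NN graph has $\lambda_j(G)/\Lambda_j=1+O\big((\log n/n)^{1/(d+2)}\big)$.*

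*Proof.* Balance $\sqrt{\log n/k}$ against $(k/n)^{1/d}$ in Theorem 1.5. ∎

Write $\|u\|_n^2=\frac1n\sum_iu_i^2$. Let $f_1,f_2,\dots$ be the continuum eigenfunctions for $R_k$, orthonormal in $L^2(\mu)$.

**Corollary 1.10 (Eigenvectors).** *In the setting of Theorem 1.5, let $J<n$ satisfy $\Lambda_{J+1}\le c$ and $\gamma:=1-\Lambda_J/\Lambda_{J+1}>0$. Put $\zeta=\varepsilon+\eta+\sqrt{\Lambda_{J+1}}$. Let $U_J$ be the span of the first $J$ eigenvectors of $(\mathcal E_G,\mathcal N_G)$. With probability at least $1-\delta-\zeta$,*
$$\frac1J\sum_{l\le J}\ \min_{u\in U_J}\big\|(f_l(X_i))_i-u\big\|_n^2\le\frac{C\zeta}{\gamma}.$$

The proof is in Appendix A.

### 1.4 Past Work and Contributions

#### 1.4.1 Spectral Convergence of Graph Laplacians

**For Sparse Graphs:** Building on [BIK14], García Trillos, Gerlach, Hein and Slepčev [GGHS20] treat fixed-radius graphs. In terms of the degree $k$, their sampling error is of order $(\log n/k)^{1/d}$ for $d\ge3$. Calder and García Trillos [CG22] also treat $k$-NN graphs. Their sampling error is of order $(\log n/k)^{1/(d+2)}$, and their optimized rate is $(\log n/n)^{1/(d+4)}$. To our knowledge, these are the best earlier bounds at polylogarithmic degree for general densities on manifolds. We replace the exponents $1/d$ and $1/(d+2)$ by $1/2$ and make the constant absolute.

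Armstrong and Venkatraman [AV23] obtain sharp rates at any degree above the percolation threshold, for homogeneous Poisson clouds in Euclidean domains. Their limit contains an implicit homogenized coefficient that depends on the degree, and their dimension is fixed.

**For Denser Graphs:** For smoother densities and fixed-bandwidth kernels, the rate $n^{-2/(d+4)}$ is known up to logarithms [CW22, GLV25]. Bae and Polonik [BP26] give first-order expansions. These results take the degree polynomial in $n$. Their rate in $n$ is faster than Corollary 1.9, which concerns $k$-NN graphs and assumes only a Lipschitz density.

**For Growing Dimension:** For uniform points on a sphere, Liu, Mohanty, Schramm and Yang [LMSY23] bound the second adjacency eigenvalue, and Hu [Hu26] proves connectivity laws that are uniform in the dimension. Neither gives relative approximations of small Laplacian eigenvalues.

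#### 1.4.2 Sampling and Mollification

Classical comparisons between a sampled kernel and its integral operator are additive [KG00, vLBB08, RBD10]. An additive error of $k^{-1/2}$ says nothing at logarithmic degree, where the eigenvalues of interest have order $(k/n)^{2/d}$. Spielman and Srivastava [SS11] obtain multiplicative guarantees by sampling *edges* according to effective resistance. Condition (R3) is modeled on their criterion. When vertices are sampled, the edges are dependent and the two Laplacians act on different spaces.

To pass from kernels to differential operators, we use the quadratic mollifier and the geodesic flow argument of [BIK14]. Following Chu, Miller and Walkington [CMW23], we mollify at a varying Lipschitz radius on which the density is nearly constant, and weight the Dirichlet form by the square of that radius.

## 2 A Simple Lower Bound in One Dimension

A mutual edge is limited by the smaller of two random radii. Each radius fluctuates by a relative amount $k^{-1/2}$, so edges are systematically too short by that amount.

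*Proof (of Theorem 1.7).* Here $R=\pi k/n$ and $\Lambda_2=R^2/6$. View the $X_i$ as unit complex numbers, and put
$$Z=\sum_{i,j}A_{ij},\qquad Y=\sum_{i,j}A_{ij}X_i,\qquad Q=\sum_{i,j}A_{ij}\min(|X_i-X_j|,2R)^2 .$$
By Chernoff bounds, with probability tending to one no vertex is isolated and all edges have length at most $2R$. Testing with the real and imaginary parts of $X_i-Y/Z$ then gives
$$\lambda_2(G)\le\frac{Q}{2(Z-|Y|^2/Z)}.$$

Points at angles $0$ and $tR$ are adjacent exactly when each of the arcs $(-tR,tR)$ and $(0,2tR)$ contains fewer than $k$ of the other $n-2$ points. This says that $t\le T:=\min(T_1,T_2)$, where each $kT_i/n$ has the $\mathrm{Beta}(k,n-1-k)$ law. Hence
$$\mathbb EZ=(n-1)k\,\mathbb ET,\qquad \mathbb EQ\le(n-1)kR^2\,\mathbb ET^3/3 .$$
Also $\mathbb EY=0$ by rotational symmetry.

The two arcs share half their length. By the central limit theorem for their counts, $\sqrt k(T_1-1,T_2-1)$ converges to a pair of standard normals with correlation $1/2$. All moments converge, by the Beta moment formulas. The minimum of the limiting pair has mean $-1/\sqrt{2\pi}$, so
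$$\mathbb ET^a=1-\frac{a+o(1)}{\sqrt{2\pi k}}\qquad(a=1,3).$$

On the circle, a point belongs to at most $2k$ neighbor lists, so moving one point changes $O(k)$ edges. By the Efron–Stein inequality, $Z$, $Y$ and $Q/R^2$ have standard deviation $O(k\sqrt n)$. Therefore
$$\frac{\lambda_2(G)}{\Lambda_2}\le\frac{\mathbb ET^3}{\mathbb ET}+O_{\mathbb P}(n^{-1/2})=1-\frac{\sqrt{2/\pi}+o_{\mathbb P}(1)}{\sqrt k}.$$
Since $\sqrt{2/\pi}>0.7$, the theorem follows. ∎

## 3 Technique for Spectral Convergence in $d$ Dimensions

When $k\ll2^d$, a typical ball of half the neighborhood radius contains no sample point. We therefore decompose functions by frequency and never partition space.

Let $V$ be the span of all eigenfunctions of $P$ whose eigenvalue exceeds a small absolute constant. This space has dimension $O(n/k)$. Condition (R3) limits how much of the energy of any $v\in V$ can lie near one point. Matrix concentration then shows that restriction to the sample preserves mass and energy on all of $V$.

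It remains to show that the graph has no other low-energy directions. Restricted eigenfunctions are poor approximate eigenvectors: at eigenvalue $\lambda$, the residual has size about $\sqrt{\lambda/k}$, which can far exceed $\lambda$. However, we pair this residual only with vectors orthogonal to the whole of $V$. On those vectors the graph Laplacian is bounded below by a constant. The cross term is then about $k^{-1/2}$ times the geometric mean of the two energies, which is a relative error.

Geometry enters in verifying (R3). Estimating a gradient from differences across a ball loses a factor polynomial in $d$. Averaging twice over a ball spreads mass over an exponentially larger volume, and this gain absorbs the loss.

## 4 Conclusion and Open Questions

The sampling error of nearest neighbor spectra is $k^{-1/2}$ in the worst case, up to a factor $\sqrt{\log n}$, uniformly in the dimension. Three questions remain.

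**The Logarithm.** For a fixed eigenvalue, does $k\ge C(\log n+\varepsilon^{-2})$ suffice?

**Boundaries.** In high dimension, a point near a curved boundary may have very few neighbors within the usual radius. Which boundaries allow a dimension-free theorem?

**Eigenvectors.** Corollary 1.10 bounds the squared error by $\zeta/\gamma$. Is the error itself of that order?

## References

- [AKC+19] E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo, L. Wasserman. Estimating the reach of a manifold. *Electron. J. Stat.*, 2019.
- [AV23] S. Armstrong, R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv preprint, 2023.
- [BBSW05] P. Balister, B. Bollobás, A. Sarkar, M. Walters. Connectivity of random $k$-nearest-neighbour graphs. *Adv. Appl. Probab.*, 2005.
- [BIK14] D. Burago, S. Ivanov, Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory*, 2014.
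- [BLW19] J.-D. Boissonnat, A. Lieutier, M. Wintraecker. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.*, 2019.
- [BP26] E. Bae, W. Polonik. First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623.
- [CG22] J. Calder, N. García Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. *Appl. Comput. Harmon. Anal.*, 2022.
- [CMW23] T. Chu, G. Miller, N. Walkington. Spectral clustering on large datasets: when does it work? arXiv:2305.06541.
- [CW22] X. Cheng, N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. *Appl. Comput. Harmon. Anal.*, 2022.
- [GGHS20] N. García Trillos, M. Gerlach, M. Hein, D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.*, 2020.
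- [GLV25] N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv preprint, 2025.
- [Hu26] W. Hu. Dimension-uniform connectivity laws and hitting times for spherical random geometric graphs. arXiv:2611.30377.
- [KG00] V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 2000.
- [LMSY23] S. Liu, S. Mohanty, T. Schramm, E. Yang. Local and global expansion in random geometric graphs. *STOC*, 2023.
- [Oli10] R. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, 2010.
- [RBD10] L. Rosasco, M. Belkin, E. De Vito. On learning with integral operators. *JMLR*, 2010.
- [SS11] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
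- [vL07] U. von Luxburg. A tutorial on spectral clustering. *Stat. Comput.*, 2007.
- [vLBB08] U. von Luxburg, M. Belkin, O. Bousquet. Consistency of spectral clustering. *Ann. Statist.*, 2008.

# Appendix

## A The Geometric Theorems Follow from Vertex Sampling

Fix a radius function with $\eta\le c$, and let $W(x,y)=\mathbf 1\{|x-y|\le\min(R(x),R(y))\}$.

A manifold of reach $\tau$ has sectional curvatures of absolute value at most $2/\tau^2$ and injectivity radius at least $\pi\tau$ [AKC+19]. Its geodesic distance satisfies $|x-y|\le\operatorname{dist}(x,y)\le2\tau\arcsin(|x-y|/2\tau)$ whenever $|x-y|<2\tau$ [BLW19]. Combine these facts with Rauch's comparison theorem and the definition of $\eta$. On the ball of radius $10R(x)$ about any point $x$, we obtain:

- (G1) $\exp_x$ preserves distances, geodesic or Euclidean, up to a factor $1\pm C\eta/d$. Its Jacobian is $1\pm C\eta$.
- (G2) $R=(1\pm C\eta/d)R(x)$, $\rho=(1\pm C\eta)\rho(x)$ and $\kappa=(1\pm C\eta)\kappa(x)$.

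Thus $\{y:y\sim x\}$ lies between the geodesic balls about $x$ of radii $(1-C\eta/d)R(x)$ and $(1+C\eta/d)R(x)$. In particular,
$$q=(1\pm C\eta)\kappa,\qquad \mathcal N=(1\pm C\eta)\mathcal N_0.\tag{A.1}$$

The next two lemmas are proved in Appendix B.

**Lemma A.1 (Resistance Bound).** *$W$ is $p$-regular with $p=c\min\kappa$.*

**Lemma A.2 (Continuum Comparison).** *(a) For $f\in H^1(M)$, $\mathcal E(f)\le(1+C\eta)\mathcal E_0(f)$. (b) There is a linear map $I:L^2(\mu)\to H^1(M)$ such that*
$$\mathcal E_0(Iw)\le(1+C\eta)\mathcal E(w),\qquad \mathcal N_0(Iw-w)\le C\mathcal E(w).$$

*Proof (of Theorem 1.6).* Part (a) and (A.1) give $\lambda_j(W)\le(1+C\eta)\Lambda_j$. Suppose $\Lambda_j\le c$. For $w$ in the span of the first $j$ eigenfunctions of $(\mathcal E,\mathcal N)$, part (b) gives
$$\mathcal N_0(Iw)^{1/2}\ge\big(1-C\eta-C\sqrt{\Lambda_j}\big)\mathcal N(w)^{1/2}.$$
So $I$ is injective on this span. Testing with its image yields $\Lambda_j\le(1+C\eta+C\sqrt{\Lambda_j})\lambda_j(W)$. Since $\lambda_j(W)\le1/4$, Theorem 1.8 and Lemma A.1 give $\lambda_j(G)=(1\pm C\varepsilon)\lambda_j(W)$. ∎

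*Proof (of Theorem 1.5).* Let $t\in[1/2,2]$. Given $X_i$, the number of other points within distance $tR(X_i)$ is binomial with parameters $n-1$ and $(1\pm C\eta)t^dk/n$. By Chernoff bounds, with probability at least $1-\delta/3$,
$$r_i=\big(1\pm C(\varepsilon+\eta)/d\big)R(X_i)\quad\text{for all }i.$$

Let $R_+$ and $R_-$ be $R$ multiplied by $1+C'(\varepsilon+\eta)/d$ and $1-C'(\varepsilon+\eta)/d$, for a large absolute constant $C'$. By (G2), the weights of $G$ lie between those of the corresponding radius graphs $G_-$ and $G_+$. Hence $\mathcal E_{G_-}\le\mathcal E_G\le\mathcal E_{G_+}$.

Both $R_+$ and $R_-$ have distortion at most $4\eta$. Their neighborhood masses and continuum eigenvalues agree with those of $R$ up to a factor $1\pm C(\varepsilon+\eta)$. Apply Theorem 1.6 to both, with failure probability $\delta/3$ each. On the same events, Lemma C.1 and (A.1) show that all degrees of $G_+$ and $G_-$, and hence of $G$, are $(1\pm C(\varepsilon+\eta))k$. So the three mass forms agree up to such a factor, and the min-max formula finishes the proof. ∎

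*Proof (of Corollary 1.10).* Work on the event of the preceding proof. Use the kernel of $R_+$, and let $\Pi$ be the $\mathcal N$-orthogonal projection onto its space $V$ from Appendix C. For $f\in F:=\operatorname{span}(f_1,\dots,f_J)$, Lemma A.2(a) gives
$$\mathcal E(\Pi f)\le\mathcal E(f)\le(1+C\zeta)\mathcal E_0(f),\qquad \mathcal N(f-\Pi f)\le C\mathcal E(f)\le C\zeta^2\mathcal N_0(f).$$
Let $Tf=(\Pi f(X_i))_i$. By Lemmas C.1 and C.2,
$$\mathcal E_G(Tf)\le(1+C\zeta)\mathcal E_0(f),\qquad \mathcal N_G(Tf)=(1\pm C\zeta)\mathcal N_0(f).$$
So an $\mathcal N_G$-orthonormal basis $u_1,\dots,u_J$ of $TF$ satisfies
$$\sum_l\mathcal E_G(u_l)\le(1+C\zeta)\sum_{l\le J}\Lambda_l\le\sum_{l\le J}\lambda_l(G)+CJ\zeta\Lambda_J .$$
Expanding in the eigenvectors of $G$ shows that the left side is at least
$$\sum_{l\le J}\lambda_l(G)+\big(\lambda_{J+1}(G)-\lambda_J(G)\big)\sum_l\operatorname{dist}_{\mathcal N_G}(u_l,U_J)^2 .$$

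If $\zeta\le c\gamma$, the gap here is at least $\gamma\Lambda_{J+1}/2$. Since $\mathcal N_G=(1\pm C\zeta)\frac kn\|\cdot\|_n^2$, we obtain $\sum_l\operatorname{dist}_{\|\cdot\|_n}(Tf_l,U_J)^2\le CJ\zeta/\gamma$. If $\zeta>c\gamma$, this bound holds because $\|Tf_l\|_n\le2$.

Finally, $\sum_l\|(f_l(X_i))_i-Tf_l\|_n^2$ has expectation at most $CJ\zeta^2$. By Markov's inequality it is at most $CJ\zeta$ with probability at least $1-\zeta$. ∎

## B Proofs of the Geometric Lemmas

Let $m$ be Lebesgue measure on $\mathbb R^d$, scaled so that the unit ball has measure one. Convolutions are taken with respect to $m$. The functions
$$b=\mathbf 1_{B(0,1)},\qquad \psi(z)=\tfrac{d+2}2(1-|z|^2)_+$$
are probability densities. Direct integration gives
$$\int\psi^2dm=\frac{2(d+2)}{d+4}\le2,\qquad \int b(z)\,zz^{\top}dm=\frac{\mathrm{Id}}{d+2}.\tag{B.1}$$

Two unit balls whose centers are at distance $|z|\le 2$ intersect inside a ball of radius $\sqrt{1-|z|^2/4}$. So $b*b(z)\le(1-|z|^2/4)_+^{d/2}$. Splitting at $|z|^2=4/5$ and using $\int b*b\,dm=1$, we get
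$$\int(b*b)^2dm\le2(4/5)^{d/2}\le\frac C{d+2}.\tag{B.2}$$

*Proof (of Lemma A.1).* Conditions (R1) and (R2) follow from (A.1) and (G2).

For (R3), fix $x$ and use normal coordinates at $x$, with $(1-C\eta/d)R(x)$ as the unit of length. Within $B(0,6)$, points at coordinate distance at most one are adjacent, and $d\mu/dm=(1\pm C\eta)\kappa(x)$. Put
$$e(z)=\int_{B(z,1)}(w(z')-w(z))^2dm(z'),\qquad H=\int_{B(0,5)}e\,dm\le\frac{C\mathcal E(w)}{\kappa(x)^2}.$$
On the unit ball $\nabla\psi=-(d+2)z$, which has mean zero. So Cauchy–Schwarz and (B.1) give
$$|b*w-w|^2\le e,\qquad|\psi*w-w|^2\le2e,\qquad|\nabla(\psi*w)|^2\le(d+2)e .$$

Let $\tilde w=b*b*\psi*w$. Then
$$\tilde w-w=b*b*(\psi*w-w)+b*(b*w-w)+(b*w-w),$$
so $\int_{B(0,3)}(\tilde w-w)^2dm\le CH$. By Cauchy–Schwarz and (B.2), at every point of $B(0,3)$,
$$|\nabla\tilde w|^2\le(d+2)H\int(b*b)^2dm\le CH.$$

Suppose $y=x$ or $y\sim x$. The probability measure $W(y,\cdot)\,d\mu/q(y)$ is supported in $B(0,3)$ and has density at most $C$ with respect to $m$. The last two estimates therefore give $|Pw(y)-\tilde w(0)|\le C\sqrt H$. Hence
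$$q(x)(Pw(x)-Pw(y))^2\le C\mathcal E(w)/\kappa(x),$$
which is (R3). ∎

*Proof (of Lemma A.2).* (a) By density, we may assume that $f$ is smooth. Let $(x_t,\xi_t)$ be the geodesic flow started at $(x,\xi)$. By (G1), (G2) and Jensen's inequality,
$$\mathcal E(f)\le\frac{1+C\eta}2\int_0^1\!\!\int_M\int_{|\xi|\le(1+C\eta/d)R(x)}\rho(x)^2\langle\nabla f(x_t),\xi_t\rangle^2\,d\xi\,dx\,dt .$$
By (G2), we may replace $\rho(x)$ and $R(x)$ by their values at $x_t$, after increasing $C$. The flow preserves $|\xi|$ and the measure $d\xi\,dx$. Changing variables and using (B.1) bounds the right side by
$$\frac{1+C\eta}{2(d+2)}\int_Mv_d\,\rho^2R^{d+2}|\nabla f|^2dx=(1+C\eta)\mathcal E_0(f).$$

(b) Choose $r=(1-C\eta/d)R$ so that the geodesic ball of radius $r(x)$ about $x$ consists of neighbors of $x$. Define
$$a(x,y)=\Big(1-\frac{\operatorname{dist}(x,y)^2}{r(x)^2}\Big)_+,\qquad Iw(x)=\frac{\int a(x,y)w(y)\,d\mu(y)}{\int a(x,y)\,d\mu(y)}.$$
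The function $Iw$ is Lipschitz. Fix a point $x$ where $r$ is differentiable, and write $y=\exp_x(r(x)z)$ with $|z|<1$. Then $d\mu(y)=\kappa(x)h(z)\,dm(z)$ with $h=1\pm C\eta$.

Put $\Delta(z)=w(y)-w(x)$ and $e(x)=\int\Delta^2dm$, where integrals in $z$ are over the unit ball. Then
$$\int\kappa\,e\,d\mu\le2(1+C\eta)\mathcal E(w).\tag{B.3}$$
By (B.1), $\bar\Delta:=Iw(x)-w(x)$ satisfies $|\bar\Delta|\le C\sqrt{e(x)}$. With (B.3), this proves the bound on $\mathcal N_0(Iw-w)$.

Since $\nabla_xa=\frac2r(z+|z|^2\nabla r)$, we have
$$\nabla Iw(x)=\frac2r\cdot\frac{\int h\,(z+|z|^2\nabla r)(\Delta-\bar\Delta)\,dm}{\int h\,(1-|z|^2)\,dm}.$$
The denominator is at least $2(1-C\eta)/(d+2)$. Testing against a unit vector and using (B.1) gives
$$\Big|\int hz\Delta\,dm\Big|\le(1+C\eta)\sqrt{\frac e{d+2}},\qquad\Big|\int hz\,dm\Big|=\Big|\int(h-1)z\,dm\Big|\le\frac{C\eta}{\sqrt{d+2}}.$$
The term containing $\nabla r$ contributes at most $C(\eta/d)\sqrt e$ to the numerator. Hence $R^2|\nabla Iw|^2\le(1+C\eta)(d+2)e$. Now (B.3) gives the bound on $\mathcal E_0(Iw)$. ∎

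## C Proof of the Vertex Sampling Theorem

### C.1 Notation

Let $s=C_0\log(n/\delta)$ and $\beta=\sqrt{s/(np)}=\sqrt{C_0}\,\varepsilon$. An event is **likely** if it fails with probability at most $n^Ce^{-s}$. The constants $C$ below do not depend on $C_0$. We take $C_0$ large enough that likely events have probability at least $1-\delta$, and then take $c$ small enough that $\beta$ is small. Note that $1/p\le n$ and $\beta\ge n^{-1/2}$.

We write $\operatorname{avg}$ for a uniform average, $q_i=q(X_i)$ and $\hat q_i=\operatorname{avg}_{j\ne i}A_{ij}$. Thus $\mathcal N_G(u)=\operatorname{avg}_i\hat q_iu_i^2$. For a function $v$, let $\bar v=(v(X_i))_i$.

The operator $P$ is self-adjoint and Hilbert–Schmidt for the inner product $\mathcal N$, and $\mathcal E(w)=\mathcal N(w,w-Pw)$. Let $\theta_l\in[-1,1]$ be its nonzero eigenvalues. Let $\phi_l$ be orthonormal eigenfunctions, defined at every point by $\phi_l=P\phi_l/\theta_l$. Bessel's inequality gives
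$$q(x)\sum_l\theta_l^2\phi_l(x)^2\le\int\frac{W(x,y)^2}{q(x)q(y)}\,d\mu(y)\le\frac1p.\tag{C.1}$$

Let $\theta=1/(40C_1)$, where $C_1\ge1$ is the absolute constant in (T2) below. Set
$$V=\operatorname{span}\{\phi_l:\theta_l\ge\theta\}.$$
Integrating (C.1) shows that $\dim V\le C/p$. Each $v\in V$ equals $Pw$ for some $w\in V$ with $\mathcal E(w)\le\theta^{-2}\mathcal E(v)$. So (C.1) and (R3) give, for $v\in V$, all $x$, and all $y\sim x$,
$$v(x)^2\le\frac{C\mathcal N(v)}{p\,q(x)},\qquad (v(y)-v(x))^2+(v(y)-Pv(x))^2\le\frac{C\mathcal E(v)}{p\,q(x)}.\tag{C.2}$$
For the last term we used that $Pv(x)$ averages $v$ over neighbors of $x$.

The differences in (C.2) vanish when $\mathcal E(v)=0$. We therefore regard expressions built from them as defined on the Euclidean space $V'=V/\ker\mathcal E$, with squared norm $\mathcal E$.

### C.2 Reduction to Four Estimates

Each of the following four statements is likely.

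**Lemma C.1 (Mass).** *$\hat q_i=(1\pm C\beta)q_i$ for all $i$, and $\mathcal N_G(\bar v)=(1\pm C\beta)\mathcal N(v)$ for all $v\in V$.*

**Lemma C.2 (Energy).** *$\mathcal E_G(\bar v)=(1\pm C\beta)\mathcal E(v)$ for all $v\in V$.*

**Lemma C.3 (Residual).** *For all $v\in V$, the numbers $\omega_i(v)=\operatorname{avg}_{j\ne i}A_{ij}\big(v(X_j)-Pv(X_i)\big)$ satisfy*
$$\operatorname{avg}_i\omega_i(v)^2/q_i\le C\beta^2\mathcal E(v).$$

**Lemma C.4 (Complement).** *If $u\in\mathbb R^n$ is $\mathcal N_G$-orthogonal to $\bar V=\{\bar v:v\in V\}$, then $\mathcal E_G(u)\ge\frac23\mathcal N_G(u)$.*

*Proof (of Theorem 1.8).* By Lemma C.1, each vector in $\mathbb R^n$ is uniquely $\bar v+u$, with $v\in V$ and $u$ orthogonal to $\bar V$ for $\mathcal N_G$. Since $v-Pv\in V$,
$$\mathcal E_G(\bar v,u)=\mathcal N_G(\overline{v-Pv},u)-\operatorname{avg}_iu_i\,\omega_i(v)=-\operatorname{avg}_iu_i\,\omega_i(v).$$
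Lemmas C.1, C.3 and C.4 give
$$|\mathcal E_G(\bar v,u)|\le C\beta\sqrt{\mathcal E(v)\,\mathcal N_G(u)}\le C\beta\big(\mathcal E(v)+\mathcal E_G(u)\big).$$
With Lemmas C.1 and C.2, it follows that
$$\mathcal E_G(\bar v+u)=(1\pm C\beta)\big(\mathcal E(v)+\mathcal E_G(u)\big),$$
$$\mathcal N_G(\bar v+u)=(1\pm C\beta)\big(\mathcal N(v)+\mathcal N_G(u)\big).$$
The pair of forms on the right is block diagonal. The eigenvalues of its first block are exactly the $\lambda_j(W)$ that are at most $1-\theta$. Those of its second block are at least $2/3$. The min-max formula gives the theorem. ∎

### C.3 Useful Tools

**(T1) Matrix Bernstein [Tro12].** Let $Y_1,\dots,Y_N$ be i.i.d. $m_1\times m_2$ matrices. Suppose $\|Y\|\le L$, $\|\mathbb EYY^\top\|\le\sigma^2$ and $\|\mathbb EY^\top Y\|\le\sigma^2$. With probability at least $1-(m_1+m_2)e^{-s}$,
$$\|\operatorname{avg}_iY_i-\mathbb EY\|\le C\big(\sigma\sqrt{s/N}+Ls/N\big).$$
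If $Y$ is positive semidefinite, we may take $\sigma^2=L\|\mathbb EY\|$.

**(T2) Dimension-free covariance bound [Oli10].** Let $Y_1,\dots,Y_N$ be i.i.d. vectors in a separable Hilbert space, with $|Y|\le L$. With probability at least $1-4N^2e^{-s}$,
$$\|\operatorname{avg}_iY_i\otimes Y_i\|\le C_1\big(\|\mathbb EY\otimes Y\|+L^2s/N\big).$$
The Hilbert space case follows from the finite-dimensional one by taking increasing projections.

**(T3) Splitting.** We use the standard decoupling by random bipartitions. Let $S$ range over subsets of $\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$. Let $Z_S$ be random matrices with $\|Z_S\|\le n^C$ always. Suppose that $\|Z_S\|\le a$ is likely for each fixed $S$, where $a\ge1/n$. Then $\|\operatorname{avg}_SZ_S\|\le2a$ is likely. This follows from Markov's inequality applied to $\operatorname{avg}_S(\|Z_S\|-a)_+$.

**(T4) Truncation.** Let $e_l=\sqrt q\,\phi_l$. These functions are orthonormal in $L^2(\mu)$. Define
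$$K(x,y)=\frac{W(x,y)}{\sqrt{q(x)q(y)}},\qquad K_1(x,y)=\sum_{|\theta_l|\ge\theta}\theta_le_l(x)e_l(y),\qquad K_0=K-K_1 .$$
The integral operator $K_0$ has norm at most $\theta$ on $L^2(\mu)$. The function $K_0(x,\cdot)$ is an orthogonal projection of $K(x,\cdot)$. So (C.1) gives
$$|K_0|,|K_1|\le C/p,\qquad\int K_0(x,y)^2d\mu(y)\le1/p.\tag{C.3}$$

For fixed $S$, let
$$\mathcal G=\big\{y:\ \operatorname{avg}_{i\in S}W(X_i,y)\le2q(y),\ \ \operatorname{avg}_{i\in S}K_0(X_i,y)^2\le2/p\big\}.$$
By Chernoff bounds, a fixed $y$ lies outside $\mathcal G$ with probability at most $2e^{-cnp}\le e^{-2s}$. By Fubini's theorem and Markov's inequality, it is likely that $\mu(\mathcal G^c)\le e^{-s}$. It is then also likely that $X_j\in\mathcal G$ for all $j\notin S$.

Now condition on $(X_i)_{i\in S}$, and consider a function of $y$ whose norm is at most $n^C$. On these events, multiplying it by $\mathbf 1_{\mathcal G}$ leaves its average over $j\notin S$ unchanged. Its mean changes by at most $n^Ce^{-s}\le\beta$.

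### C.4 Proofs of the Four Estimates

*Proof (of Lemma C.1).* Given $X_i$, the number $\hat q_i$ is an average of $n-1$ independent variables in $[0,1]$ with mean $q_i\ge p$. Bernstein's inequality gives the first claim.

On $(V,\mathcal N)$, the forms $v\mapsto q_iv(X_i)^2$ have mean $\mathrm{Id}$, and their norm is at most $C/p$ by (C.2). By (T1), their average is likely to be within $C\beta$ of $\mathrm{Id}$. Combining this with the first claim gives the second. ∎

*Proof (of Lemma C.2).* Let $F(x,y)$ be the positive semidefinite form $v\mapsto\frac12W(x,y)(v(x)-v(y))^2$ on $V'$. Its mean is $\mathrm{Id}$. By (C.2) and symmetry,
$$\|F(x,y)\|\le\frac{C\,W(x,y)}{p\max(q(x),q(y))}.$$

Fix $S$. The form $F_1(x)=\int F(x,y)\,d\mu(y)$ has norm at most $C/p$. By (T1), it is likely that
$$\|\operatorname{avg}_{i\in S}F_1(X_i)-\mathrm{Id}\|\le C\beta.\tag{C.4}$$
Condition on $(X_i)_{i\in S}$. The form $\operatorname{avg}_{i\in S}F(X_i,y)$ has mean $\operatorname{avg}_{i\in S}F_1(X_i)$, and its norm is at most $C/p$ for $y\in\mathcal G$. By (T4), (T1) and (C.4), it is likely that
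$$\|\operatorname{avg}_{i\in S,\,j\notin S}F(X_i,X_j)-\mathrm{Id}\|\le C\beta .$$
Averaging these bipartite forms over $S$ gives the form $v\mapsto\mathcal E_G(\bar v)$. Apply (T3). ∎

*Proof (of Lemma C.3).* Let $g(x,y)$ be the linear functional
$$v\mapsto W(x,y)\,(v(y)-Pv(x))/\sqrt{q(x)}$$
on $V'$. It satisfies $\int g(x,y)\,d\mu(y)=0$. By (C.2), $|g(x,y)|\le CW(x,y)/(\sqrt p\,q(x))$.

Fix $S$ and condition on $(X_i)_{i\in S}$ satisfying (C.4). Let $\Gamma(y):V'\to\mathbb R^n$ have $i$-th row $n^{-1/2}g(X_i,y)$ for $i\in S$, and zero rows elsewhere. It has mean zero. We bound the three quantities in (T1).

First, for $y\in\mathcal G$, condition (R2) gives
$$\|\Gamma(y)\|^2\le\frac Cn\sum_{i\in S}\frac{W(X_i,y)}{p\,q_i^2}\le\frac C{p\,q(y)}\le\frac C{p^2}.$$

Second, $Pv(x)$ minimizes $a\mapsto\int W(x,y)(v(y)-a)^2d\mu(y)$. So (C.4) gives
$$\int|\Gamma(y)v|^2d\mu(y)\le\frac1{np}\sum_{i\in S}\int W(X_i,y)(v(y)-v(X_i))^2d\mu(y)\le\frac Cp\mathcal E(v).$$

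Third, let $a\in\mathbb R^n$ and $y\in\mathcal G$. Cauchy–Schwarz and (R2) give
$$|\Gamma(y)^\top a|^2\le\Big(\frac1n\sum_{i\in S}W(X_i,y)\Big)\sum_{i\in S}\frac{Ca_i^2W(X_i,y)}{p\,q_i^2}\le\frac Cp\sum_{i\in S}a_i^2\,\frac{W(X_i,y)}{q_i}.$$
The integral of the right side is at most $C|a|^2/p$.

By (T4) and (T1), with $L=C/p$ and $\sigma^2=C/p$, it is likely that $Z_S=\operatorname{avg}_{j\notin S}\Gamma(X_j)$ has norm at most $C\beta$. Finally,
$$\frac{\omega_i(v)}{\sqrt{nq_i}}=\frac n{\lfloor n/2\rfloor}\big(\operatorname{avg}_SZ_Sv\big)_i,$$
so (T3) proves the lemma. ∎

*Proof (of Lemma C.4).* Let $B$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $K_0(X_i,X_j)/(n-1)$. We first show that $\|B\|\le1/4$ is likely.

Fix $S$, and apply (T2) to the vectors $K_0(X_i,\cdot)\in L^2(\mu)$ for $i\in S$. By (C.3), it is likely that their empirical second moment operator has norm at most $C_1\theta^2+C\beta^2$.

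Put $\xi(y)=|S|^{-1/2}(K_0(X_i,y))_{i\in S}$. The matrix $\int\xi\xi^\top d\mu$ is the normalized Gram matrix of those vectors, so it has the same norm. Also $|\xi|^2\le2/p$ on $\mathcal G$. Condition on $(X_i)_{i\in S}$, and apply (T2) to the vectors $\xi(X_j)\mathbf 1_{\mathcal G}(X_j)$ for $j\notin S$. By (T4), it is likely that the matrix $B_S=\big(K_0(X_i,X_j)\mathbf 1_{i\in S,\,j\notin S}\big)_{ij}$ satisfies
$$\|B_S\|^2\le|S|\,(n-|S|)\,(C_1^2\theta^2+C\beta^2).$$
We have $B=\frac n{|S|(n-|S|)}\operatorname{avg}_SB_S$. So (T3) gives $\|B\|\le5C_1\theta+C\beta\le1/4$.

Now assume also the conclusions of Lemma C.1, and let $u$ be orthogonal to $\bar V$. Put $z_i=\sqrt{q_i}\,u_i$, so that $\|z\|_n^2=(1\pm C\beta)\mathcal N_G(u)$. Then
$$\mathcal N_G(u)-\mathcal E_G(u)=\operatorname{avg}_{i\ne j}K(X_i,X_j)z_iz_j .$$
The contribution of $K_0$ is at most $\frac14\|z\|_n^2$. For $K_1$, we add and subtract the diagonal and discard the terms with $\theta_l<0$. By (C.3), its contribution is at most
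$$2\sum_{\theta_l\ge\theta}\big(\operatorname{avg}_iq_iu_i\phi_l(X_i)\big)^2+\frac C{np}\|z\|_n^2 .$$

For $v\in V$, orthogonality and Lemma C.1 give
$$\big|\operatorname{avg}_iq_iu_iv(X_i)\big|=\big|\operatorname{avg}_i(q_i-\hat q_i)u_iv(X_i)\big|\le C\beta\sqrt{\mathcal N_G(u)\,\mathcal N(v)}.$$
Taking the supremum over $\mathcal N(v)=1$ bounds the sum over $l$ by $C\beta^2\mathcal N_G(u)$. Therefore
$$\mathcal N_G(u)-\mathcal E_G(u)\le\big(\tfrac14+C\beta\big)\mathcal N_G(u)\le\tfrac13\mathcal N_G(u),$$
which proves the lemma. ∎
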